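# AN INDUCTIVE PROOF OF THE JERRUM–SINCLAIR THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jerrum and Sinclair gave a fully-polynomial randomised approximation scheme for the number of perfect matchings in graphs whose near-perfect matchings outnumber the perfect ones by at most a fixed polynomial factor. The permanent of a dense 0-1 matrix is a special case. A short proof of their theorem is given, including their conductance bounds for the underlying Markov chain. Rapid mixing follows from one induction, which conditions on the edge covering a single vertex. Counting is reduced to sampling by an averaging argument. No use is made of canonical paths, encodings, Cheeger's inequality or log-concavity. The same induction also yields their approximation scheme for monomer-dimer systems with polynomially bounded edge weights.

**Key words.** permanent, perfect matchings, approximate counting, rapid mixing, Poincaré inequality, monomer-dimer systems

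**AMS subject classifications.** 05C70, 60J10, 68W20

## 1. Summary.

A square 0-1 matrix describes a bipartite graph, and its *permanent* is the number of perfect matchings in that graph. Computing this number exactly is #P-complete [21], so one asks instead for a *fully-polynomial randomised approximation scheme* (fpras). This is an algorithm whose output is within a factor $1+\varepsilon$ of the truth with probability at least $\frac34$, and whose running time is polynomial in the input size and $1/\varepsilon$.

Let $G=(V,E)$ be a simple graph on $2n$ vertices, not necessarily bipartite. Write $P=P(G)$ for its set of perfect matchings, and $N=N(G)$ for its set of *near-perfect* matchings, those with $n-1$ edges. When $P\ne\emptyset$, put
$$r=r(G)=|N|/|P|.$$
Call $G$ *dense* if its minimum degree is at least $n$, or if it is bipartite with $n$ vertices on each side and minimum degree at least $n/2$. Broder [2] proposed to estimate $|P|$ by simulating a Markov chain on $P\cup N$. The main theorem of Jerrum and Sinclair [13] says that this works. It has two parts.

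**(A)** *For each fixed polynomial $q$, there is an fpras for $|P|$ on the graphs with $P=\emptyset$ or $r\le q(n)$. In particular there is one for dense graphs* [13, Corollaries 3.4, 3.5, 3.7 and Theorem 5.3].

**(B)** *If $P\neq\emptyset$, Broder's chain has conductance at least $1/(16|E|r^2)$. For dense bipartite graphs it has conductance at least $1/(12n^6)$* [13, Theorems 3.6 and 3.2].

The original proof joins pairs of matchings by canonical paths, which unwind the components of their symmetric difference. An injective encoding then bounds the number of paths through each transition. A Cheeger-type inequality converts conductance into mixing, and the passage to counting uses the log-concavity of the matching numbers. Diaconis and Stroock [8] and Sinclair [20] showed how to bypass Cheeger's inequality. The resulting argument, still based on paths and encodings, is the textbook one [12, Chap. 5] and the simplest that we know.

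Later work has obtained stronger conclusions with more machinery. The restriction on $r$ was removed for bipartite graphs in [14], and recently for all graphs in [19], with a simplification in [17]. These proofs are much longer than that of (A). Chen and Liu [6] avoid paths by a Bochner-type argument for a different chain, and reach the permanent by softening the constraints and solving a convex program. Spectral methods give nearly optimal mixing bounds for matchings of all sizes at a fixed edge weight [3], [18]. There is also a deterministic scheme for graphs of minimum degree at least $(\frac12+\gamma)|V|$, with $\gamma>0$ fixed [22].

Here we prove (A) and (B) from two observations.

* Take a uniformly random near-perfect matching that misses a vertex $v$, and discard its edge, if any, at a neighbour $u$ of $v$. Given what was discarded, the remainder is either a uniform perfect matching of $G-u-v$, or a uniform near-perfect matching of $G-u-v$ missing a specified vertex. So a comparison between these two kinds of distribution can be proved by induction.
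* A perfect matching has one more edge than a near-perfect one. So some edge is noticeably more likely to occur in the former than in the latter, and deleting its ends does not increase $r$.

The proof never forms the symmetric difference of two matchings. Beyond elementary probability and linear algebra, it quotes only the fact that a perfect matching can be found, or shown not to exist, in polynomial time [9].

Several ingredients have antecedents. Induction by conditioning on one element was used for balanced matroids by Feder and Mihail [10], who also use an averaging step like ours. A general inductive method for Poincaré inequalities is developed in [15]. The recursion from $G$ to $G-v$ to $G-v-u$ is that of Heilmann and Lieb [11], and our first observation is a one-step form of the known coupling of random matchings along a single path of disagreement [1]. The closest earlier argument we know is that of Chen et al. [4] for monomer-dimer systems. It combines such a coupling with an inductive decomposition of variance, but still uses paths and an encoding to bound congestion. Classes of near-perfect matchings are compared with the perfect ones, by means of flows, in [5], [7], [14]. What we believe to be new is an induction hypothesis that leaves no congestion to estimate, together with the reduction in Theorem 3.1.

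Section 2 contains two elementary lemmas, and § 3 proves (A) and (B). The later sections are supplementary: § 4 treats monomer-dimer systems, § 5 sharpens the conductance bounds, and § 6 records the limits of the argument.

## 2. Markov chains and variance.

Consider a Markov chain on a finite set $\Omega$ with transition matrix $K=(p_{xy})$. Suppose that it is reversible with respect to a positive distribution $\pi$, and that $p_{xx}\ge\frac12$ for all $x$. For $f:\Omega\to\mathbb R$ put
$$\mathcal E(f)=\sum_{\{x,y\}}\pi_xp_{xy}\,(f(x)-f(y))^2,$$
the sum being over unordered pairs. The *conductance*, and the *relative pointwise distance* after $t$ steps, are
$$\Phi=\min_{0<\pi(S)\le1/2}\frac{\mathcal E(1_S)}{\pi(S)},\qquad \Delta(t)=\max_{x,y}\Big|\frac{p^{(t)}_{xy}}{\pi_y}-1\Big|.$$
The chain satisfies a *Poincaré inequality with constant $\kappa$* if $\operatorname{Var}_\pi f\le\kappa\,\mathcal E(f)$ for all $f$. The following consequences are standard.

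**LEMMA 2.1.** *A Poincaré inequality with constant $\kappa$ implies $\Phi\ge1/(2\kappa)$ and $\Delta(t)\le e^{-t/\kappa}/\min_x\pi_x$.*

*Proof.* For the first bound take $f=1_S$, whose variance is at least $\pi(S)/2$. For the second, note that $K$ is self-adjoint on $L^2(\pi)$, and positive semidefinite because $2K-I$ is stochastic. Since $\mathcal E(f)=\langle f,(I-K)f\rangle$, the norm of $K$ on functions of mean zero is at most $e^{-1/\kappa}$. The functions $g_x=1_{\{x\}}/\pi_x-1$ have mean zero and satisfy $\|g_x\|^2\le1/\pi_x$. Now apply Cauchy–Schwarz to $\langle g_x,K^tg_y\rangle=p^{(t)}_{xy}/\pi_y-1$. □

Our induction will bound a quantity somewhat larger than the variance. For real random variables $A,B$ taking finitely many values, define
$$\rho(A,B)=\max\big\{\mathbb E(A-\mathbb EB)^2,\ \mathbb E(B-\mathbb EA)^2\big\}.$$
This is symmetric, and depends only on the separate laws of $A$ and $B$.

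**LEMMA 2.2.**

(a) $\operatorname{Var}A=\rho(A,A)\le\rho(A,B)$.

(b) *If the law of $B$ is a mixture of the laws of variables $B_i$, with weights $\lambda_i$, then $\rho(A,B)\le\sum_i\lambda_i\,\rho(A,B_i)$.*

(c) *Let $B,C$ be jointly distributed, and let $n\ge1$ and $x,y\ge0$. If $\rho(A,C)\le(n-1)x$ and $\mathbb E(B-C)^2\le y$, then $\rho(A,B)\le n(x+y)$.*

*Proof.* (a) The constant $c=\mathbb EA$ minimises $\mathbb E(A-c)^2$.

(b) The first term of the maximum is convex in the law of $B$, and the second is linear.

(c) Since $|\mathbb EB-\mathbb EC|\le\sqrt y$, the triangle inequality in $L^2$, applied to each term, gives $\sqrt{\rho(A,B)}\le\sqrt{(n-1)x}+\sqrt y$. By Cauchy–Schwarz this is at most $\sqrt{n(x+y)}$. □

## 3. Counting perfect matchings.

Let $G$ have $2n$ vertices and a perfect matching. Put $\Omega=\Omega(G)=P\cup N$, and let $\pi$ be uniform on $\Omega$. For an edge $e=uv$, write $G_e=G-u-v$. By adding $e$, *we identify $\Omega(G_e)$ with the set of members of $\Omega(G)$ that contain $e$*. In particular $P_e=P(G_e)$ is the set of perfect matchings of $G$ containing $e$.

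The graph with no vertices has one perfect matching and no near-perfect one. Deleting one edge from a perfect matching, in all possible ways, gives $n|P|$ distinct members of $N$. Hence
$$r\ge n.\tag{1}$$

We start with the reduction from counting to sampling. A *generator* takes as input a graph $G$ as above, an integer $q\ge1$ and a tolerance $0<\xi<1$. It outputs a member of $\Omega$ in time polynomial in $n$, $q$ and $\log\xi^{-1}$. Whenever $r(G)\le q$, each member must appear with probability between $(1-\xi)/|\Omega|$ and $(1+\xi)/|\Omega|$. As usual, algorithms may make random choices with rational probabilities.

**THEOREM 3.1.** *Suppose that a generator exists. Then there is an algorithm that, given $G$, $q$ and $0<\varepsilon\le1$, runs in time polynomial in $n$, $q$ and $1/\varepsilon$, and whenever $r(G)\le q$ estimates $|P|$ within a factor $1+\varepsilon$ with probability at least $\frac34$.*

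*Proof.* Assume $n\ge1$. Let $a_e$ and $b_e$ be the fractions of $P$ and of $N$, respectively, that contain the edge $e$. Then
$$\sum_{e\in E}(a_e-b_e)=n-(n-1)=1,$$
and if $a_e>0$,
$$|P(G)|=\frac{|P(G_e)|}{a_e},\qquad r(G_e)=\frac{b_e}{a_e}\,r(G).$$
Put $m=|E|$ and $\eta=\varepsilon/(8nm)$. Suppose we have estimates $\hat a_e,\hat b_e$ of all these fractions, with additive error at most $\eta$. Choose $e$ to maximise $\hat a_e-\hat b_e$. Then
$$a_e-b_e\ge\frac1m-4\eta\ge\frac1{2m}.$$
Consequently $G_e$ has a perfect matching, $r(G_e)\le q$, and $|\hat a_e/a_e-1|\le\varepsilon/(4n)$.

Repeat with $G_e$ in place of $G$, keeping the numerical parameters fixed, until no vertices remain. As in the usual self-reduction [16], output the product of the $n$ numbers $1/\hat a_e$. The ratio of $|P|$ to this output lies between $1-\varepsilon/4$ and $\exp(\varepsilon/4)$, which is accurate enough.

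It remains to supply the estimates. Put $\xi=\eta/(2q+2)$. At each stage draw $T=\lceil8n(m+1)/\xi^2\rceil$ independent samples with tolerance $\xi/2$, and let $\hat a_e,\hat b_e$ be the observed fractions. Output 0 if the current graph has no perfect matching or a denominator vanishes.

Consider the at most $2(m+1)$ events $P$, $N$, $P(G_e)$, $N(G_e)$. By Chebyshev's inequality, the frequency of each is within $\xi$ of its $\pi$-measure, except with probability $1/(T\xi^2)$. So all are, except with probability $1/(4n)$. Each $a_e$ or $b_e$ is a quotient $x/y$ of two such measures, where $y\ge1/(q+1)$ because $1\le r\le q$. The corresponding frequencies satisfy $\hat x\le\hat y$ and $\hat y>0$, so
$$\Big|\frac{\hat x}{\hat y}-\frac xy\Big|\le\frac{\hat x}{\hat y}\cdot\frac{|y-\hat y|}{y}+\frac{|\hat x-x|}{y}\le\frac{2\xi}{y}\le\eta.$$
Thus each stage fails with probability at most $1/(4n)$, given that the earlier ones succeeded. □

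The generator will come from Broder's chain, in the form used in [13]. Suppose that a matching $M$ leaves at least one end of the edge $e$ uncovered. Write $M*e$ for the matching obtained by inserting $e$ and discarding the edge of $M$ that meets it, if there is one. From a state $M\in\Omega$, the chain stays put with probability $\frac12$. Otherwise it picks $e\in E$ uniformly and

(i) moves to $M-e$, if $M$ is perfect and $e\in M$;

(ii) moves to $M*e$, if an end of $e$ is uncovered;

(iii) stays at $M$ in the remaining cases.

Each move is caused by exactly one choice of edge and undone by exactly one. So each has probability $1/(2|E|)$, and the chain is reversible with respect to $\pi$. Call the unordered pairs $\{M,M*e\}$ *transitions*, and put
$$D_G(f)=\sum_{\text{transitions }\{M,M'\}}(f(M)-f(M'))^2=2|E||\Omega|\,\mathcal E(f).$$

**THEOREM 3.2.** *Let $G$ have $2n\ge2$ vertices and a perfect matching. Then, for every $f:\Omega\to\mathbb R$,*
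$$\operatorname{Var}_\pi f\le\frac{n}{|P|}\,D_G(f).$$
*That is, the chain satisfies a Poincaré inequality with constant $2n|E|(1+r)$.*

Before giving the proof, we check that (A) and (B) follow.

**COROLLARY 3.3.** *A generator exists. Hence, for each fixed polynomial $q$, there is an fpras for $|P|$ on the $2n$-vertex graphs with $P=\emptyset$ or $r\le q(n)$.*

*Proof.* Start the chain at a perfect matching, found by [9]. Since $|\Omega|\le2^{|E|}$, Lemma 2.1 shows that $\lceil2n|E|(1+q)(|E|+\ln\xi^{-1})\rceil$ steps achieve tolerance $\xi$ when $r\le q$. To count, output 0 if there is no perfect matching, and otherwise apply Theorem 3.1. □

**COROLLARY 3.4.** *Under the hypotheses of Theorem 3.2,*
$$\Phi\ge\frac1{4n|E|(1+r)}\ge\frac1{8|E|r^2}.$$

*Proof.* Combine Lemma 2.1 with (1). □

**COROLLARY 3.5.** *If in addition $G$ is dense, then $1+r\le2n^2$. Hence there is an fpras for $|P|$ on dense graphs, and $\Phi\ge1/(8n^5)$ for dense bipartite graphs.*

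*Proof.* We use the familiar augmentation from [2], [13]. Let $M\in N$ miss $u$ and $v$. If $uv\in E$, add it. Otherwise some $xy\in M$ has $ux,vy\in E$, and we replace $xy$ by these two edges.

Such an edge exists by counting. In the bipartite case, each of $u,v$ has a neighbour in at least $n/2$ of the $n-1$ edges of $M$. In the other case, at least $2n$ edges run from $\{u,v\}$ to the $n-1$ edges of $M$, so one of these receives at least three.

The resulting perfect matching and the pair $\{u,v\}$ determine $M$, so $r\le\binom{2n}2\le2n^2-1$. Now apply Corollaries 3.3 and 3.4, noting that $|E|\le n^2$ for bipartite $G$. □

*Proof of Theorem* 3.2. Let $N_v$ be the set of near-perfect matchings that miss the vertex $v$. Call $P$ and the sets $N_v$ the *classes* of $G$. They are nonempty because $P$ is. For a nonempty $S\subseteq\Omega$, let $f[S]$ denote the value of $f$ at a uniformly random member of $S$.

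**CLAIM.** *For every graph $G$ on $2n\ge0$ vertices with a perfect matching, every $f$, and every class $S$,*
$$|P|\,\rho(f[P],f[S])\le n\,D_G(f).$$

Each near-perfect matching lies in exactly two classes, so $\pi$ is a mixture of the uniform distributions on the classes. By Lemma 2.2(a) and (b), the claim therefore gives
$$\operatorname{Var}_\pi f\le\rho(f[P],f[\Omega])\le nD_G(f)/|P|,$$
which is the theorem.

We prove the claim by induction on $n$. For $n=0$ both sides vanish. For $n\ge1$, Lemma 2.2(a) allows us to assume that $S=N_v$. Let $Y$ be uniform on $N_v$. For each edge $e=uv$ at $v$ with $P_e\neq\emptyset$, put
$$D_e=D_{G_e}(f),\qquad D'_e=\sum_{M\in N_v}(f(M)-f(M*e))^2.$$
The sum $D_e$ runs over transitions of $G$ in which both states contain $e$. The sum $D'_e$ runs over transitions in which one state contains $e$ and the other misses $v$. A matching has at most one edge at $v$, so no transition is counted twice, and
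$$\sum_e(D_e+D'_e)\le D_G(f).\tag{2}$$

Fix $e=uv$, and divide $N_v$ into blocks according to the partner of $u$. The map $M\mapsto M*e$ sends the block in which $u$ is uncovered bijectively onto $P_e$. It sends the block in which $u$ is matched to $w$ bijectively onto $N_w(G_e)$, the inverse being the replacement of $uv$ by $uw$.

Thus the law of $Y*e$ is a mixture of uniform distributions on classes of $G_e$. By the induction hypothesis and Lemma 2.2(b),
$$\rho\big(f[P_e],f(Y*e)\big)\le(n-1)\frac{D_e}{|P_e|}.$$
The first bijection also shows that $|N_v|\ge|P_e|$, so
$$\mathbb E\big(f(Y)-f(Y*e)\big)^2=\frac{D'_e}{|N_v|}\le\frac{D'_e}{|P_e|}.$$
Lemma 2.2(c) combines these two bounds into
$$|P_e|\,\rho(f[P_e],f[N_v])\le n(D_e+D'_e).$$
Finally, the sets $P_e$ partition $P$. By Lemma 2.2(b) and (2),
$$|P|\,\rho(f[P],f[N_v])\le\sum_e|P_e|\,\rho(f[P_e],f[N_v])\le nD_G(f).\qquad\square$$

*Remarks.* (a) The inequality $|P_e|\le|N_v|$ does the work of the injective encoding in [13].

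(b) The sets $P_e$ are all compared with the one set $N_v$, and never with each other. This is why alternating cycles do not appear.

## 4. Monomer–dimer systems.

Now let $G=(V,E)$ be any simple graph with positive edge weights $c(e)$, and let $c_{\max}$ be the larger of 1 and the greatest weight. For a set $F$ of edges put $W(F)=\prod_{e\in F}c(e)$. The *partition function* $Z(G)$ is the sum of $W(M)$ over matchings of all sizes, and $\pi_G(M)=W(M)/Z(G)$.

The chain of [13, § 4] stays put with probability $\frac12$, and otherwise picks $e\in E$ uniformly. It proposes $M'=M-e$ if $e\in M$, and $M'=M*e$ if an end of $e$ is uncovered. A proposal is accepted with probability $W(M')/(W(M)+W(M'))$. In all other cases the state is unchanged. For each transition,
$$\pi_G(M)\,p_{MM'}=\frac{W(M\cup M')}{2|E|Z(G)}\cdot\frac{W(M\cap M')}{W(M)+W(M')}\ge\frac{W(M\cup M')}{4|E|c_{\max}Z(G)}.$$
The middle expression is symmetric, so the chain is reversible. For this chain we redefine
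$$D_G(f)=\sum_{\text{transitions }\{M,M'\}}W(M\cup M')\,(f(M)-f(M'))^2,$$
so that
$$D_G(f)\le4|E|c_{\max}Z(G)\,\mathcal E(f).\tag{3}$$

**THEOREM 4.1.** *For a graph with at least one edge and positive edge weights, the monomer-dimer chain satisfies a Poincaré inequality with constant $2|V||E|c_{\max}$.*

*Proof.* Let $f[H]$ denote the value of $f$ at a matching drawn from $\pi_H$. We show by induction on $|V|$ that
$$Z(G)\,\rho(f[G],f[H])\le nD_G(f)\tag{4}$$
whenever $n\ge\lfloor|V|/2\rfloor$ and $H$ is $G$ or one of the graphs $G-v$. Taking $H=G$ and using (3) then gives the theorem.

The case $V=\emptyset$ is trivial. Otherwise Lemma 2.2(a) allows us to assume that $H=G-v$. Let $Y$ have law $\pi_{G-v}$. Write $D_G(f)=D_{G-v}(f)+\sum_{e\ni v}(D_e+D'_e)$. Here $D_e$ collects the transitions in which both states contain $e$, and $D'_e$ those of the form $\{M,M*e\}$ with $M$ missing $v$.

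Fix $e=uv$. The matchings containing $e$ have total weight $Z_e=c(e)Z(G_e)$. Let $A_e$ be the value of $f$ under $\pi_G$ conditioned on this event. If $u$ is uncovered in $Y$, then $(Y*e)-e$ has conditional law $\pi_{G_e}$. If $uw\in Y$, it has conditional law $\pi_{G_e-w}$. Since $D_e=c(e)D_{G_e}(f(\cdot+e))$, induction and Lemma 2.2(b) give
$$\rho(A_e,f(Y*e))\le(n-1)D_e/Z_e.$$
Also, since $Z(G-v)\ge Z(G_e)$,
$$\mathbb E\big(f(Y)-f(Y*e)\big)^2=\frac{D'_e}{c(e)Z(G-v)}\le\frac{D'_e}{Z_e}.$$
Hence $Z_e\,\rho(A_e,f(Y))\le n(D_e+D'_e)$ by Lemma 2.2(c).

The matchings that miss $v$ have total weight $Z(G-v)$ and conditional law $\pi_{G-v}$. By induction, $Z(G-v)\,\rho(f(Y),f(Y))\le nD_{G-v}(f)$. Adding these bounds and applying Lemma 2.2(b) proves (4). □

**COROLLARY 4.2.** *For positive rational weights, $Z(G)$ can be estimated within a factor $1+\varepsilon$, with probability at least $\frac34$, in time polynomial in the input length, $c_{\max}$ and $1/\varepsilon$. This is an fpras when $c_{\max}$ is polynomially bounded, and in particular when the weights are given in unary.*

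*Proof.* Assume $\varepsilon\le1$. The logarithm of $1/\min_M\pi_G(M)$ is polynomially bounded in the input length. So Lemma 2.1 lets us sample approximately from $\pi_G$, starting at the empty matching.

Let $G\setminus e$ be $G$ with only the edge $e$ removed. Then
$$Z(G\setminus e)/Z(G)=\pi_G(e\notin M)\ge1/(1+c_{\max}),$$
because $Z(G)=Z(G\setminus e)+c(e)Z(G_e)$ and $Z(G_e)\le Z(G\setminus e)$. Remove the edges one at a time. Estimate each such probability by a sample frequency, with additive error $\varepsilon/(4|E|(1+c_{\max}))$ and failure probability $1/(4|E|)$. The product of the reciprocals estimates $Z(G)$, as in Theorem 3.1. □

## 5. Conductance revisited.

The factor $n$ in both inductions comes from Lemma 2.2(c). It disappears if $f$ takes only the values 0 and 1. This improves Corollary 3.4, and also recovers the remaining conductance bound for matchings in [13], namely $1/(8|E|c_{\max}^2)$ for the monomer-dimer chain [13, Theorem 4.2].

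**THEOREM 5.1.** *Under the hypotheses of Theorems 3.2 and 4.1, respectively, the two chains satisfy*
$$\Phi\ge\frac1{4|E|(1+r)}\qquad\text{and}\qquad\Phi\ge\frac1{8|E|c_{\max}}.$$

*Proof.* For 0-1 variables $A,B$ with means $\alpha,\beta$, define
$$\delta(A,B)=\max\{\alpha(1-\beta),\ \beta(1-\alpha)\}.$$
Lemma 2.2(a) holds for $\delta$, since $\alpha(1-\alpha)$ is at most the first term if $\beta\le\alpha$ and at most the second otherwise. Part (b) holds because both terms are affine in $\beta$. Their slopes have absolute value at most 1, and $|\mathbb EB-\mathbb EC|\le\mathbb E(B-C)^2$ for 0-1 variables. So part (c) may be replaced by
$$\delta(A,B)\le\delta(A,C)+\mathbb E(B-C)^2.$$
Run the two inductions for 0-1 functions $f$, with $\delta$ in place of $\rho$ and with the factors $n$ and $n-1$ both replaced by 1. They give $\operatorname{Var}f\le D_G(f)/|P|$ and $\operatorname{Var}f\le D_G(f)/Z(G)$, respectively. Now take $f=1_S$, as in Lemma 2.1. □

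## 6. Remarks and open problems.

(i) The contribution claimed here is the proof, not the running time. For example, the constant in Theorem 4.1 has the same order as the one obtained from canonical paths [12], [20], and better bounds are known for a fixed edge weight [3], [4], [18].

(ii) Jerrum and Sinclair also show that random bipartite graphs almost always meet the hypothesis of (A), outside a narrow range of edge densities [13, Theorem 6.4]. That is a separate statement about random graphs. It combines with Corollary 3.3 exactly as it does with their scheme, and we have not reproved it. Nor have we revisited their test for the hypothesis of (A), or their application to simulated annealing.

(iii) Our scheme is polynomial only when $r$ is polynomially bounded, so it does not recover the unrestricted results of [14] and [19]. It would be interesting to know whether a similar induction can handle the chain of [14], in which a near-perfect matching is weighted according to the two vertices that it misses.
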